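# Is Unbiased Rounding Enough? Divergence and a Repair for Cross-Entropy SGD with Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

For the squared loss, independent stochastic rounding of the forward and backward features only adds variance, and small steps or large batches remove it. We ask what the same scheme does under the cross-entropy loss. We study logistic regression on $M$ Gaussian features with power-law spectrum and target, with exponents $1<b<a$. There is a critical forward precision of $\frac{a-b}{2}\log_2M+O(\log\log M)$ mantissa bits. Below it, the expected update has no zero, and the risk of SGD grows linearly in the optimization time, for every batch size and learning-rate schedule. In the small-step limit we determine the loss curve on both sides of the threshold, up to logarithmic factors. Matching exact arithmetic takes $\frac{b-1}{4}\log_2M$ bits more than avoiding divergence. Finally, we show that exactly one coordinatewise rounding rule is consistent for the logistic loss. It is biased and depends on the label. It converges at every precision and removes the need for the extra bits.

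## 1 Introduction

Stochastic rounding (SR) is used in low-precision training because it is unbiased. In least squares this property passes from the features to the gradient, provided the forward product and the weight-gradient product use independently rounded copies (Zhang et al., 2017). Wang & Mahoney (2026) derive scaling laws for this scheme on power-law random features. In their theory the mean iterate follows exact gradient descent, and every rounding penalty carries a factor $\eta/B$, the step size over the batch size. At any fixed width and precision, rounding is therefore free in the small-step limit.

Classifiers and language models are trained with cross-entropy. A nonlinear loss is known to make the rounded gradient biased (Zhang et al., 2017), and one might expect a small displacement of the optimum. In the regime of Wang & Mahoney, however, the norm of the optimal weights grows with the width. It grows so fast that, at fixed precision, rounding adds unbounded variance to the optimal logit. This suggests the following question.

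*Does independently rounded SGD still have anything to converge to under cross-entropy, and if not, how should we round?*

Our contributions are as follows.

- **A ceiling on the drift** (§3). We compute the expected update exactly and bound the part produced by the model, uniformly over all weights.
- **Divergence** (§3). Below a critical precision the labels demand more than this ceiling allows. SGD then diverges almost surely, even with an exact backward pass.
- **The loss curve** (§3). We prove matching bounds for the small-step dynamics. Below the critical precision, a run first follows the exact-arithmetic power law, then turns upward, and finally grows linearly.
- **The consistent rounding rule** (§4). Rounding with gambler's-ruin probabilities multiplies the expected gradient of each sample by a positive weight that does not depend on its label. We prove uniqueness of this rule, convergence, and a rate.

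Appendix A discusses related work, and Appendices B–E contain the proofs.

## 2 Model, stochastic rounding, and rounded SGD

**Features and labels.** The features are $z\sim N(0,G)$ in $\mathbb R^M$, where $G=\sum_jg_j\phi_j\phi_j^\top$ with orthonormal $\phi_j$ and $g_1\ge\dots\ge g_M>0$. The label $y\in\{0,1\}$ satisfies $\Pr(y=1\mid z)=\sigma(z^\top v_*)$, with $\sigma(x)=1/(1+e^{-x})$. The loss is $\mathrm{CE}(m,y)=\log(1+e^m)-ym$. We evaluate a predictor on exact features:
$$\mathcal E(v)=\mathbb E\,\mathrm{CE}(z^\top v,y)-\mathbb E\,\mathrm{CE}(z^\top v_*,y).$$
Put $\gamma=a-b+1$, $\|v\|_G^2=v^\top Gv$, and $L=(\log M)^{c_0}$ for a fixed $c_0\ge1$.

**Assumption 1** (standing hypotheses). Let $1<b<a$.

- (a) $g_j\asymp j^{-a}$ and $\|v_*\|_G\asymp1$.
- (b) $K^\gamma/L\le\sum_{K/2<j\le K}(\phi_j^\top v_*)^2\le LK^\gamma$ for every integer $1\le K\le M$.
- (c) $\phi_j(i)^2\le L/M$ and $G_{ii}\ge1/(LM)$ for all $i,j$.

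This describes a typical realization of the random-feature model of Wang & Mahoney (2026), with $v_*$ their best predictor and $c_0$ large. Their Assumption 3(a) is the target-averaged form of (a) and (b). The realized form follows, with probability as close to one as desired, from Markov's inequality and Gaussian small-ball bounds on $O(\log M)$ blocks. Part (c) holds with high probability because the eigenvectors are Haar distributed and the diagonal of $G$ is nearly flat (their Lemma B.2 and Theorem E.18).

Constants $c,C$ depend only on the constants in Assumption 1, and $M$ is large. We write $X\lessapprox Y$ for $X\le L^CY$, and $X\approx Y$ when this holds in both directions.

**Stochastic rounding.** The grid is $\mathbb F_p=\{0\}\cup\{\pm2^e(1+k2^{-p}):e\in\mathbb Z,\ 0\le k<2^p\}$, and $q=4^{-p}$. For $x\notin\mathbb F_p$ with neighbors $x^-<x<x^+$, put
$$\Delta(x)=x^+-x^-\in\big[2^{-p-1}|x|,\,2^{-p}|x|\big],\qquad f(x)=\frac{x-x^-}{\Delta(x)}.$$
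SR fixes grid points. Otherwise it returns $x^+$ with probability $f(x)$ and $x^-$ with probability $1-f(x)$. Its variance is $\nu(x)=\Delta(x)^2f(x)(1-f(x))$.

**The algorithm.** For each fresh sample, the *forward copy* $\hat z$ is the entrywise SR of $z$ at $p$ bits. The *backward copy* $\tilde z$ is an independent SR of $z$ at any precision, possibly exact. Starting from $v_0=0$, with deterministic steps $\eta_t>0$,
$$v_{t+1}=v_t-\frac{\eta_t}{B}\sum_{n=1}^B\tilde z_n\big(\sigma(\hat z_n^\top v_t)-y_n\big),\qquad \tau_t=\sum_{u<t}\eta_u.\tag{1}$$
Let $\bar\sigma_v(z)=\mathbb E[\sigma(\hat z^\top v)\mid z]$. The expected gradient estimate, or *drift*, is
$$F(v)=\mathbb E\big[z\big(\bar\sigma_v(z)-\sigma(z^\top v_*)\big)\big].$$

**Critical scales.** Define
$$p_c=\tfrac{a-b}{2}\log_2M,\qquad k_c=(M/q)^{1/\gamma}=4^{(p-p_c)/\gamma}M,\qquad \tau_c=k_c^a.$$
Fitting $k$ modes requires $\|v\|^2\approx k^\gamma$. Rounding then adds variance about $qk^\gamma/M$ to the logit, and this reaches one at $k=k_c$.

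## 3 From the exact drift to the scaling law

**The exact drift.** With $Z\sim N(0,1)$, put $\kappa(\rho)=\mathbb E\sigma'(\rho Z)$ and $\kappa_*=\kappa(\|v_*\|_G)\asymp1$.

**Theorem 2** (the drift and its ceiling). *Let $\Psi(v)=\mathbb E\nabla_z\bar\sigma_v(z)$. For every finite $p\ge0$,*
$$F(v)=G\big(\Psi(v)-\kappa_*v_*\big),\qquad \sup_{v\in\mathbb R^M}\|\Psi(v)\|\le CL^2\sqrt{M/q}.\tag{2}$$

We prove Theorem 2 in Appendix C. For the squared loss the corresponding map is $\Psi(v)=v$. Here, enlarging $v$ also enlarges the rounding noise, which flattens the sigmoid. An equilibrium requires $\Psi(v)=\kappa_*v_*$, and $\|v_*\|^2\approx M^\gamma$. The ceiling forbids this once $qM^{a-b}$ exceeds a power of $L$.

**Theorem 3** (divergence of the algorithm). *There is $C_0$ such that the following holds if $p\le p_c-C_0\log_2L$. Some vector $w$ satisfies*
$$-\langle w,F(v)\rangle\ge1\ \text{ for all }v,\qquad\|w\|\lessapprox\tau_ck_c^{-\gamma/2},\qquad\|w\|_{G^{-1}}\lessapprox\tau_ck_c^{(b-1)/2}.\tag{3}$$
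*For every batch size, backward precision and step-size schedule, the iterates (1) obey*
$$\mathbb E\,\mathcal E(v_t)\ge L^{-C}k_c^{-(b-1)/2}\,\frac{\tau_t}{\tau_c}-C.$$
*If the steps are bounded and $\tau_t\to\infty$, then $\liminf_t\mathcal E(v_t)/\tau_t>0$ almost surely.*

The obstruction is a single linear functional, so the expectation bound also holds for an average of the iterates, with $\tau_t$ replaced by its average. This differs from the mean-square instability of Wang & Mahoney (2026, Proposition E.7), which needs both copies to be rounded and disappears as $\eta/B\to0$.

**The small-step dynamics.** Let $v(t)$ solve $\dot v=-F(v)$ with $v(0)=0$. The drift is bounded and Lipschitz. Hence, at fixed $M$ and $\tau$, the iterates (1) converge to this flow as the steps tend to zero. For the squared loss, the flow does not depend on $p$ at all. Define
$$\bar{\mathcal E}(\tau)=\frac1\tau\int_0^\tau\mathcal E(v(t))\,dt,\qquad k_\tau=\min(M,\tau^{1/a}),\qquad s_\tau=\frac{qk_\tau^\gamma}{M}.$$

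**Theorem 4** (scaling law under cross-entropy). *There are constants $A,C_0$ such that, for $\tau\ge1$:*

*(i) If $s_\tau\le L^{-A}$, which includes exact arithmetic $q=0$, then*
$$\bar{\mathcal E}(\tau)\approx\underbrace{k_\tau^\gamma/\tau}_{\text{exact arithmetic}}+\underbrace{s_\tau^2}_{\text{rounding}}.$$

*(ii) If $s_\tau>L^{-A}$ and $p\le p_c-C_0\log_2L$, then $\bar{\mathcal E}(\tau)\approx\tau/\tau_c$.*

We prove Theorem 4 in Appendix D. The first term in (i) is the usual $\tau^{-(b-1)/a}$ for $\tau\le M^a$. If $p\ge p_c+\frac A2\log_2L$, part (i) applies at all times, and the risk settles at the floor $q^2M^{2(a-b)}$. Below the threshold the curve has three stages:
$$\tau^{-(b-1)/a},\qquad\text{then}\quad(\tau/\tau_c)^{2\gamma/a},\qquad\text{then}\quad\tau/\tau_c.$$
The transition between bounded and divergent training thus lies within $O(\log\log M)$ bits of $p_c$.

## 4 How many bits, and which rounding

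### 4.1 Unbiased rounding

Below the threshold, one more bit multiplies the divergence time $\tau_c$ by $4^{a/\gamma}$, which is about $6.3$ at $(a,b)=(2,\frac32)$. Balancing the two terms of Theorem 4(i) gives
$$\inf_{\tau\ge1}\bar{\mathcal E}(\tau)\approx(q/M)^{2(b-1)/(2a-b+1)}.$$
To reach the exact-arithmetic risk $M^{1-b}$ at $\tau=M^a$, SR needs $p_c+\frac{b-1}{4}\log_2M$ bits, up to $O(\log\log M)$.

The divergence depends on the independence of the two copies. If $\tilde z=\hat z$, the drift is the gradient of $\mathbb E\,\mathrm{CE}(\hat z^\top v,y)$. By Jensen's inequality this function dominates the exact loss, with equality at $v=0$. The shared-copy flow therefore satisfies $\mathcal E(v(t))\le\mathcal E(0)$ at all times and precisions. The device that removes the bias in least squares is what makes logistic regression diverge.

### 4.2 Ruin rounding

Keep the backward copy, and round the forward entry $z_i$ up with probability
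$$\pi_y=\frac{e^{(1-2y)v_i(z_i-z_i^-)}-1}{e^{(1-2y)v_i\Delta(z_i)}-1},\tag{4}$$
where $v$ is the current iterate. We read (4) as $f(z_i)$ when $v_i=0$. It is the probability that a Brownian motion started at $z_i$, with drift $(y-\frac12)v_i$, leaves the rounding cell at its upper end. SR is the driftless case. We call (4) *ruin rounding*.

A rule is *local* if it fixes grid points and rounds the other entries independently to a neighbor, with probabilities depending only on $(z_i,v_i,y)$. It is *consistent* if its drift vanishes at $v_*$ for every $v_*$ and every bounded feature distribution.

**Theorem 5** (the consistent rule). *(i) Under ruin rounding, for all $z,v,y$,*
$$\mathbb E\big[\sigma(\hat z^\top v)-y\mid z,y\big]=\omega(z,v)\big(\sigma(z^\top v)-y\big),$$
*where $\omega$ does not depend on $y$ and*
$$\tfrac12\exp\Big(-\tfrac q8\sum_iv_i^2z_i^2\Big)\le\omega\le1.$$
*In particular, ruin rounding is consistent.*

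*(ii) For $M\ge2$, every consistent local rule agrees with (4) whenever $v_i\ne0$.*

Thus no local rule that ignores the label is consistent. This includes SR and round-to-nearest.

**Theorem 6** (SGD with ruin rounding). *Run (1) with the forward rule (4) and $\eta_tg_1\le1$.*

*(i) At every precision $p\ge0$, if $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $v_t\to v_*$ almost surely.*

*(ii) There is $A$ such that the following holds. Let $\eta$ be constant, $\tau=\eta T\ge1$, $s_\tau\le L^{-A}$ and $\eta/B\le k_\tau^\gamma/\tau$. Then, with probability at least $1-1/L$,*
$$\frac1T\sum_{t<T}\mathcal E(v_t)\lessapprox k_\tau^\gamma/\tau.$$

Both theorems are proved in Appendix E. In part (ii) the rounding term of Theorem 4(i) is absent, so $p_c+O(\log\log M)$ bits suffice at $\tau=M^a$. To leading order, this is the forward precision that Wang & Mahoney require for the last iterate of least squares at $\eta/B\asymp M^{1-b}$.

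**Table 1.** Time-averaged risk at $\tau=M^a$ with $p=\lfloor\alpha\log_2M\rfloor$ and $\alpha_c=\frac{a-b}2$, up to logarithmic factors.

| precision | SR (flow, Theorem 4) | ruin rounding (SGD, Theorem 6) |
|---|---|---|
| $0\le\alpha<\alpha_c$ | $M^{2a(\alpha_c-\alpha)/\gamma}$, diverging | no rate; converges as $t\to\infty$ |
| $\alpha_c<\alpha<\alpha_c+\frac{b-1}4$ | $M^{-4(\alpha-\alpha_c)}$ | at most $M^{1-b}$ |
| $\alpha\ge\alpha_c+\frac{b-1}4$ | $M^{1-b}$ | at most $M^{1-b}$ |

## 5 Conclusion and limitations

Under cross-entropy, unbiased forward rounding has a cost that neither batch size nor learning-rate decay removes. Below a critical precision it leaves SGD with no equilibrium. Exactly one local rule restores the true optimum as an equilibrium, and that rule is biased.

The divergence and convergence theorems concern the algorithm itself. The two-sided law concerns the time-averaged risk of the small-step flow, and it does not describe late times inside the critical window. Constants are not tracked and we report no experiments, so we do not predict the width at which the effect becomes visible. The model is well specified, with Gaussian features, and has no weight decay or feature learning. Ruin rounding needs the label and the weight at rounding time, and we do not analyze its hardware cost.

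## A Related work and notation

**Low-precision training.** The precision scaling laws of Zhang et al. (2026) and Wang & Mahoney (2026) are for the squared loss. We take the model and the rounding scheme from the latter. Zhang et al. (2017) introduced independent copies. For the logistic loss they approximate the sigmoid by a polynomial on a bounded range and use more copies as the degree grows. Rule (4) is exactly consistent with one forward copy and no range restriction. Xia et al. (2022) study biased SR as a way to speed up descent.

Mismatch between the forward and backward passes is a known source of instability for straight-through estimators (Yin et al., 2019). The limits of straight-through SGD are also the subject of the recent preprint arXiv:2612.41547, with which we have not made a detailed comparison. Su et al. (2025) observe growing gradient bias and instability in low-precision runs. We do not claim that Theorem 3 explains those runs.

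**Measurement error.** Additive Gaussian noise attenuates the slope of a binary regression, and the attenuated slope can be bounded (Carroll et al., 1984; Burr, 1988). This is the scalar ancestor of Theorem 2. Our bound must hold for discrete, feature-dependent noise and for all weights, including those for which no central limit theorem applies.

For additive Gaussian noise, shifting the logit by $y-\frac12$ times the noise variance gives the conditional score of Stefanski & Carroll (1987). A related shift restores detailed balance in Monte Carlo (Ceperley & Dewing, 1999). Ruin rounding realizes this likelihood-ratio idea exactly on a grid.

**Notation.** For a given $v$, write $m=z^\top v$, $m_*=z^\top v_*$, $\rho_*=\|v_*\|_G$, and
$$\xi=(\hat z-z)^\top v,\qquad\delta=\|v-v_*\|_G,\qquad s=\frac{q\|v\|^2}M,$$
$$\mathsf V=\mathbb E[\xi^2\mid z]=\sum_iv_i^2\nu(z_i),\qquad\mathsf W=q\sum_iv_i^2z_i^2\ge\mathsf V.$$
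Let $H(x)=x^2/(1+x)$, which is convex on $[0,\infty)$. Let $P_{\le k}$ and $P_{>k}$ project onto the modes $j\le k$ and $j>k$. Summing Assumption 1(b) over dyadic blocks gives, for $1\le k\le M$,
$$\|P_{\le k}v_*\|^2\approx k^\gamma,\qquad\|P_{>k}v_*\|_G^2\lessapprox k^{1-b}.\tag{5}$$
By Assumption 1(c), $G_{ii}\le CL/M$. Hence $\Omega=\{\|z\|_\infty^2\le CL^2/M\}$ has probability at least $1-1/M$.

## B Preliminary estimates

Put $h(x)=[f(x)(1-f(x))]^{-1/2}\ge2$.

**Lemma B.1** (position in the cell). *Let $X,Y$ be centred and jointly Gaussian with positive variances, and let $\operatorname{Var}X=g$. For all $p$ and $\epsilon>0$,*
$$\mathbb Eh(Y)\le C,\qquad\mathbb E\frac{h(Y)}{\max(|X|,\epsilon)}\le\frac C{\sqrt g}\log\Big(2+\frac{\sqrt g}\epsilon\Big).$$

*Proof.* Write $(X,Y)=\rho\,(\sqrt g\cos\varphi,\,u(\varphi))$. Here $\varphi$ is uniform, $u(\varphi)\neq0$ almost surely, and $\rho$ is independent of $\varphi$ with density $\rho e^{-\rho^2/2}$.

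The mean of $h$ over any cell is less than $4$. The interval $[r|u|,2r|u|]$ lies in two binades of total length at most $3r|u|$. So $\int_r^{2r}h(\rho u)\,d\rho\le12r$, and the shell $\rho\in[r,2r]$ contributes at most $24r^2e^{-r^2/2}$ to $\mathbb E[h(Y)\mid\varphi]$. On this shell,
$$\max(|X|,\epsilon)\ge\min(r,1)\max(\sqrt g|\cos\varphi|,\epsilon).$$
Sum over $r\in2^{\mathbb Z}$ and integrate over $\varphi$. ∎

**Lemma B.2** (noise and risk). *For every $v$ and $\epsilon>0$:*

1. $\mathbb E\mathsf W^2\le C(Ls)^2$.
2. $\Pr\big(\mathsf V<\epsilon^4s/(8L)\big)\le C\epsilon$.
3. $\mathbb E|\xi|\ge c\sqrt{s/L}$.
4. *$\mathcal E(v)\asymp H(\delta)$. Moreover, $\mathbb E[(m-m_*)(\sigma(m)-\sigma(m_*));E]\ge cH(\delta)$ for every event $E$ with $\Pr(E)\ge0.9$.*

*Proof.* Item 1 is Minkowski's inequality.

For item 2, call $i$ good if $z_i^2\ge\epsilon^2G_{ii}$ and $h(z_i)\le1/\epsilon$. By Lemma B.1 this fails with probability at most $C\epsilon$. A good index has $\nu(z_i)\ge q\epsilon^4/(4LM)$. By Markov's inequality, the good indices carry at least half of $\|v\|^2$ with probability at least $1-2C\epsilon$.

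For item 3, the Marcinkiewicz–Zygmund inequality given $z$, followed by Jensen's inequality, yields
$$\mathbb E|\xi|\ge c\Big(\sum_iv_i^2\,(\mathbb E|\hat z_i-z_i|)^2\Big)^{1/2}.$$
Restricting to the event that $i$ is good, for a small constant $\epsilon$, gives $\mathbb E|\hat z_i-z_i|=2\mathbb E[\Delta(z_i)/h(z_i)^2]\ge c\sqrt{qG_{ii}}$.

For item 4, $\mathcal E(v)$ is the mean Bregman divergence of $\log(1+e^x)$ between $m$ and $m_*$. This divergence is at most $(m-m_*)(\sigma(m)-\sigma(m_*))$, whose mean is at most $\min(\delta^2,\delta)$. It is at least $cH(\delta)$ on $E\cap\{|m_*|\le C,\ |m-m_*|\ge\delta/2\}$, an event of probability at least $0.4$. ∎

## C Proofs of the ceiling and of divergence

We use the Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2). Let $\mathcal Q(X;\lambda)=\sup_x\Pr(x\le X\le x+\lambda)$. For independent $X_l$ and $0<\lambda_l\le\lambda$,
$$\mathcal Q\Big(\sum_lX_l;\lambda\Big)\le C\lambda\Big(\sum_l\lambda_l^2\big(1-\mathcal Q(X_l;\lambda_l)\big)\Big)^{-1/2}.\tag{6}$$

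### C.1 Proof of Theorem 2

The function $\bar\sigma_v$ is Lipschitz, and it is multilinear on each product of cells. With $U_i$ uniform on the cell of $z_i$,
$$\partial_i\bar\sigma_v(z)=v_i\,\mathbb E\Big[\sigma'\Big(v_iU_i+\sum_{l\ne i}v_l\hat z_l\Big)\,\Big|\,z\Big].\tag{7}$$
Gaussian integration by parts gives $\mathbb E[z\bar\sigma_v]=G\Psi(v)$ and $\mathbb E[z\sigma(m_*)]=\kappa_*Gv_*$. This is the identity in (2).

For the bound, order the coordinates so that $|v_1|\ge\dots\ge|v_M|$. We claim that
$$|\Psi_i(v)|\le C\,2^p\sqrt{LM/i}\,\log M.\tag{8}$$
Squaring and summing then gives $\|\Psi\|^2\le CL(\log M)^3M/q$, as required. Fix $i$ with $v_i\ne0$, since otherwise $\Psi_i=0$.

**Step 1: remove the smallest cells.** Let $\epsilon\asymp M^{-a-3}$ be a power of two. For coordinate $i$ only, delete the nonzero grid points in $(-\epsilon,\epsilon)$. Since $\Psi_i=\mathbb E[(G^{-1}z)_i\bar\sigma_v]$, this changes $\Psi_i$ by at most
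$$\big(g_M^{-1}\Pr(|z_i|<\epsilon)\big)^{1/2}\le1/M.$$
The new cell of $z_i$ has length $\Delta'\ge2^{-p-1}\max(|z_i|,\epsilon)$. The new value of $|\Psi_i|$ is $\mathbb E[D/\Delta']$, where $D$ is the absolute change of $\bar\sigma_v$ across this cell.

**Step 2: anticoncentration.** Since $\sigma$ is a distribution function, $D$ is the probability, given $z$, that $\sum_{l\ne i}v_l\hat z_l$ lies in an independent random interval of length $\lambda=|v_i|\Delta'$. Dropping independent summands can only increase $\mathcal Q$.

Apply (6) to the indices $l<i$, with $\lambda_l=\min(\lambda,|v_l|\Delta(z_l)/2)$. For these indices $1-\mathcal Q(v_l\hat z_l;\lambda_l)\ge h(z_l)^{-2}$ and $|v_l|\ge|v_i|$. Together with $D\le1$, this gives
$$D\le C\Big(1+\sum_{l<i}Y_l\Big)^{-1/2},\qquad Y_l=h(z_l)^{-2}\min\big(1,\Delta(z_l)/\Delta'\big)^2.$$

**Step 3: average.** For $i\ge2$, convexity of $x^{-1/2}$ gives
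$$D\le C(i-1)^{-3/2}\sum_{l<i}(M^{-1}+Y_l)^{-1/2}.$$
Each summand involves only two features, so no decorrelation among the features is needed. It satisfies
$$\frac{(M^{-1}+Y_l)^{-1/2}}{\Delta'}\le h(z_l)\Big[\frac1{\Delta'}+\min\Big(\frac{\sqrt M}{\Delta'},\frac1{\Delta(z_l)}\Big)\Big]\le\frac{2^{p+1}h(z_l)}{\max(|z_i|,\epsilon)}+\frac{2^{p+1}h(z_l)}{\max(|z_l|,\epsilon/\sqrt M)}.$$
By Lemma B.1 the right side has mean at most $C2^p\sqrt{LM}\log M$. This proves (8) for $i\ge2$. For $i=1$, use $D\le1$ and the same lemma. ∎

### C.2 Proof of Theorem 3

Let $K=\lceil L^{C_1}k_c\rceil$, and let $u$ be the projection of $v_*$ onto the modes in $(K/2,K]$. For $C_1$ large, Assumption 1(b) and (2) give $\kappa_*\|u\|\ge2\sup\|\Psi\|$. Choosing $C_0$ large ensures $K\le M$. Put $w=2G^{-1}u/(\kappa_*\|u\|^2)$. Then
$$-\langle w,F(v)\rangle=2-\frac{2\langle u,\Psi(v)\rangle}{\kappa_*\|u\|^2}\ge1.$$
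The norm bounds in (3) follow from $g_K\approx1/\tau_c$ and $\|u\|\approx k_c^{\gamma/2}$.

Thus $\langle w,v_t\rangle\ge\tau_t+\sum_{n<t}\eta_n\zeta_n$, where the $\zeta_n$ are martingale differences with variance at most $C\|w\|^2$. By Lemma B.2(4),
$$\mathcal E(v)\ge c\,\frac{\langle w,v\rangle}{\|w\|_{G^{-1}}}-C.$$
Taking expectations proves the first claim. For bounded steps, $\sum_n\eta_n^2/\tau_{n+1}^2<\infty$. Martingale convergence and Kronecker's lemma then give $\sum_{n<t}\eta_n\zeta_n=o(\tau_t)$ almost surely. ∎

## D Proof of the scaling law

Both lower bounds use the force along the target,
$$J(v)=-\langle v_*,F(v)\rangle=\mathbb E\big[m_*(\sigma(m_*)-\bar\sigma_v)\big].$$
For any $v^\circ$, splitting $v_*=v^\circ+(v_*-v^\circ)$ gives
$$\int_{t_1}^{t_2}J\,dt\le\|v^\circ\|\,\|v(t_2)-v(t_1)\|+\|v_*-v^\circ\|_G\int_{t_1}^{t_2}\|\bar\sigma_v-\sigma(m_*)\|_{L^2}\,dt.\tag{9}$$
We will use (9) to show that $J$ is small on average, and then show that $J$ can be small only if $\delta$ is large.

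### D.1 Proof of Theorem 4(i)

Write $k=k_\tau$.

**Step 1: the norm of the weights.** Let $\beta=\bar\sigma_v-\sigma(m)$. Taylor's theorem gives $|\beta|\le C\mathsf V$, so $\|\beta\|_{L^2}\le CLs$. Write $\Psi(v)=\kappa(\|v\|_G)v+r$. By (7), and by the identity $Gr=\mathbb E[z\beta]$,
$$\|r\|\le C\sqrt{Ls}\,\|v\|,\qquad\|r\|_G\le CLs.$$
Use the clock $u(t)=\int_0^t\kappa(\|v(t')\|_G)\,dt'$. Duhamel's formula reads
$$v(t)=\int_0^{u(t)}Ge^{-(u(t)-u)G}\,\frac{\kappa_*v_*-r}{\kappa}\,du,\tag{10}$$
where $r$ and $\kappa$ are evaluated along the path. Moreover $\int_0^\infty\|Ge^{-uG}\|\,du\le C\log M$. Indeed, the integrand is at most $\min(g_1,1/u)$, and it equals $g_Me^{-ug_M}$ for $u\ge1/g_M$.

Consider the maximal initial subinterval of $[0,\tau]$ on which $\|v\|_G\le\rho_*+1$ and $s\le L^{-A/2}$. There $\frac14\ge\kappa\ge\kappa(\rho_*+1)\ge c$. The function $\rho\kappa(\rho)=\mathbb E[Z\sigma(\rho Z)]$ has a positive derivative. So for large $A$, (10) gives
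$$\|v\|_G\le\frac{\rho_*\kappa(\rho_*)+CL^{2-A/2}}{\kappa(\rho_*+1)}<\rho_*+1.$$

The $v_*$ term of (10) has Euclidean norm $\asymp n_t$, where
$$n_t^2=\sum_j(\phi_j^\top v_*)^2\min(1,tg_j)^2.$$
The $r$ term has norm at most $CL^{3/2-A/4}\sup_{t'\le t}\|v(t')\|$. Since $n_t$ increases, $\|v(t)\|\asymp n_t$. By (5), $n_\tau^2\approx k^\gamma$, and $n_t^2\lessapprox t^{\gamma/a}$ for all $t>0$. Hence $s\le L^Cs_\tau<L^{-A/2}$ for large $A$, and the subinterval is all of $[0,\tau]$. We have shown
$$\delta\le C\ \text{ and }\ \|v\|^2\lessapprox k^\gamma\ \text{ on }[0,\tau],\qquad s\approx s_\tau\ \text{ on }[\tau/2,\tau].\tag{11}$$
In particular, $\mathcal E\asymp\delta^2$ on $[0,\tau]$.

**Step 2: upper bound.** Let $v^\circ=P_{\le k}v_*$ and $e=\|v_*-v^\circ\|_G$. Then $e^2\lessapprox k^\gamma/\tau$, by (5) if $\tau<M^a$ and because $e=0$ otherwise. By Lemma B.2(4),
$$\tfrac12\tfrac d{dt}\|v-v^\circ\|^2\le-c\delta^2+e\delta+(\delta+e)CLs\le-\tfrac c2\delta^2+C(e^2+L^2s^2).$$
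Integrating and using (11) gives $\bar{\mathcal E}(\tau)\lessapprox k^\gamma/\tau+s_\tau^2$.

**Step 3: the first lower bound.** Let $K=\lfloor k\rfloor$. For $t\le k^a/L^C$, Step 1 gives $\|v(t)\|^2\le K^\gamma/(4L)$. By Assumption 1(b), $\delta^2\ge g_KK^\gamma/(4L)$ at these times. Therefore $\bar{\mathcal E}(\tau)\gtrapprox k^\gamma/\tau$.

**Step 4: the second lower bound.** By Step 3 we may assume $s_\tau^2\ge L^{C_1}k^\gamma/\tau$, with $C_1$ large. Hoeffding's inequality gives $\mathbb E[|\xi|^3\mid z]\le C\mathsf W^{3/2}$, so
$$\beta=\tfrac12\sigma''(m_*)\mathsf V+O\big(|m-m_*|\mathsf V+\mathsf W^{3/2}\big).$$
The quantity $-m_*\sigma''(m_*)$ is nonnegative, and it exceeds a constant with probability $\frac34$. Lemma B.2(1,2) and $s\le L^{-A/2}$ now give
$$J\ge cs/L-C\delta-C(Ls)^{3/2}\ge c's/L-C\delta.$$
Let $\bar\delta$ be the mean of $\delta$ over $[0,\tau]$. Apply (9) on $[0,\tau]$ with the $v^\circ$ of Step 2, and use (11):
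$$L^{-C}s_\tau-C\bar\delta\le L^Ck^\gamma/\tau+e\,(\bar\delta+L^Cs_\tau).$$
Here $k^\gamma/\tau\le L^{-C_1}s_\tau$ and $e\le L^{C-C_1/2}$. For $C_1$ large it follows that $\bar\delta\gtrapprox s_\tau$. Jensen's inequality gives $\bar{\mathcal E}(\tau)\gtrapprox s_\tau^2$. ∎

### D.2 Theorem 4(ii): upper bound

The hypothesis $s_\tau>L^{-A}$ implies $\tau\gtrapprox\tau_c$. Put
$$\mathcal X=\mathbb E[\xi\sigma(m+\xi)]=\mathbb E\big[\xi(\sigma(m+\xi)-\sigma(m))\big]\ge0.$$
We use two inequalities, valid for all real $m,\xi$:
$$m_+-m\sigma(m+\xi)\le1+2\xi\big(\sigma(m+\xi)-\sigma(m)\big),\qquad\xi\sigma(m+\xi)\ge\xi_+-|m|-1.\tag{12}$$
For the first, assume $m\ge0$ by symmetry, so that the left side is $m\sigma(-m-\xi)$. If $\xi\ge-m/2$, this is at most $me^{-m/2}\le1$. Otherwise use $2|\xi|\ge m$ and $m\sigma(-m)\le1$. The second follows from $x\sigma(x)\ge x_+-1$ at $x=m+\xi$.

We have $\mathbb E[m\sigma(m_*)]\le\rho_*\kappa_*\|v\|_G$ and $\rho_*\kappa_*\le\mathbb EZ_+-c$. So (12) and Lemma B.2(3) give
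$$\tfrac12\tfrac d{dt}\|v\|^2\le-c\|v\|_G+1+2\mathcal X,\qquad\mathcal X\ge c\sqrt{s/L}-\|v\|_G-1.\tag{13}$$
Since $\mathcal X\le C\sqrt{Ls}$, the first of these also gives the crude bound
$$\|v(t)\|\le C\big(\sqrt t+t\sqrt{L/M}\big).\tag{14}$$

Averaging over the two values of each $\hat z_i$ yields the identity
$$\mathbb E[\xi\sigma(m+\xi)\mid z]=\sum_i\nu(z_i)\,v_i\partial_i\bar\sigma_v(z).$$
Its terms are nonnegative by (7). On $\Omega$ we have $\nu(z_i)\le CL^2q/M$, and on $\Omega^c$ we use Cauchy–Schwarz. With $\lambda=cM/(L^2q)$, this gives
$$\langle v,\Psi(v)\rangle\ge3\lambda\big(\mathcal X-C\sqrt{Ls/M}\big).\tag{15}$$

Let $\Phi=\|v\|_{G^{-1}}^2+\lambda\|v\|^2$. By (2), $\frac12\frac d{dt}\|v\|_{G^{-1}}^2=\kappa_*\langle v,v_*\rangle-\langle v,\Psi\rangle$. Combining this with (15) and the first inequality of (13) leaves a term $-\lambda\mathcal X$. Apply the second inequality of (13) to a small fraction of that term and discard the rest:
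$$\tfrac12\dot\Phi\le|\langle v,v_*\rangle|-c\lambda\big(\|v\|_G+\sqrt{s/L}\big)+C\lambda.$$

Here $\lambda\sqrt{s/L}\asymp L^{-5/2}k_c^{\gamma/2}\|v\|$. For $k_1=k_c/L^C$, this term absorbs $\|P_{\le k_1}v_*\|\,\|v\|$ by (5). With $e_1=\|P_{>k_1}v_*\|_G\lessapprox k_c^{(1-b)/2}$, we obtain
$$\tfrac12\dot\Phi\le e_1\sqrt\Phi-c\lambda\|v\|_G+C\lambda.$$
Hence $\sup_{t\le\tau}\Phi\le C(e_1^2\tau^2+\lambda\tau)$. Integrating the inequality,
$$\frac1\tau\int_0^\tau\|v\|_G\,dt\le C\Big(1+\frac{e_1^2\tau}\lambda\Big)\lessapprox1+\frac\tau{\tau_c}\lessapprox\frac\tau{\tau_c}.$$
Finally, $\mathcal E(v)\le C(1+\|v\|_G)$. ∎

### D.3 Theorem 4(ii): lower bound

Let $t\in[\tau/2,\tau]$. None of the powers of $L$ below depends on $C_0$. By (3), $\langle w,v(t)\rangle\ge t$, so
$$\|v(t)\|\gtrapprox t\,k_c^{\gamma/2-a},\qquad\sqrt s\gtrapprox\tau/\tau_c\gtrapprox1.\tag{16}$$

**Step 1: the weights are spread out.** Assumption 1(c) gives $\|P_{\le k_c}v\|_\infty\le\sqrt{Lk_c/M}\,\|v\|$. For the other modes,
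$$P_{>k_c}v(t)=\int_0^tP_{>k_c}G(\kappa_*v_*-\Psi)\,dt'.$$
We have $(P_{>k_c}G)_{ii}\lessapprox k_c^{1-a}/M$. By (2) and (5), $\|P_{>k_c}(\kappa_*v_*-\Psi)\|_G\lessapprox k_c^{(1-b)/2}$. Cauchy–Schwarz bounds each coordinate of the integral by $L^C\sqrt{k_c/M}\,t\,k_c^{\gamma/2-a}$. With (16),
$$\|v\|_\infty\lessapprox\sqrt{k_c/M}\,\|v\|.$$

**Step 2: the noise is nearly Gaussian.** Put $\sigma_{\mathsf V}(x)=\mathbb E_Z\sigma(x+\sqrt{\mathsf V}Z)$. The Berry–Esseen theorem, applied given $z$, yields
$$|\bar\sigma_v-\sigma_{\mathsf V}(m)|\le C\max_i|v_i|\Delta(z_i)/\sqrt{\mathsf V}.$$
On $\Omega$ the maximum is $\lessapprox\sqrt{sk_c/M}$ by Step 1. Lemma B.2(2) with $\epsilon=(k_c/M)^{1/6}$ gives $\mathbb E|\bar\sigma_v-\sigma_{\mathsf V}(m)|\lessapprox(k_c/M)^{1/6}$. The difference is bounded by one, so
$$\big|\mathbb E[m_*(\bar\sigma_v-\sigma_{\mathsf V}(m))]\big|\lessapprox(k_c/M)^{1/12}.\tag{17}$$

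**Step 3: the force.** A direct calculation gives
$$\sigma(x)-\frac{\sigma(x+u)+\sigma(x-u)}2=\frac{\sinh x\,(\cosh u-1)}{2(\cosh x+1)(\cosh x+\cosh u)}.$$
So $x(\sigma(x)-\sigma_{\mathsf V}(x))$ is nonnegative, and it is at least $c\min(1,\mathsf V)$ for $|x|\asymp1$. By Lemma B.2(2) and (16), there is $\theta=L^{-C}$ with
$$\mathbb E\big[m_*(\sigma(m_*)-\sigma_{\mathsf V}(m_*))\big]\ge3\theta.$$
The function $\sigma_{\mathsf V}$ is $\mathsf V^{-1/2}$-Lipschitz with values in $[0,1]$. Lemma B.2(2) therefore gives, for every $\epsilon>0$,
$$\big|\mathbb E[m_*(\sigma_{\mathsf V}(m)-\sigma_{\mathsf V}(m_*))]\big|\le C\sqrt\epsilon+C\epsilon^{-2}\delta\sqrt{L/s}.$$
Take $\epsilon=c\theta^2$. Then take $C_0$ so large that (17) is at most $\theta$. Using (16),
$$J\ge\theta-L^C\delta\,\tau_c/\tau.$$

**Step 4: average.** Apply (9) on $[\tau/2,\tau]$ with $v^\circ=P_{\le k_0}v_*$. Choose $k_0=L^C$ so that $\|v_*-v^\circ\|_G\le\theta/4$. Then $\|v^\circ\|\lessapprox1$. By (14) and $\tau\gtrapprox\tau_c\ge M$, the mean of $J$ over this interval is at most $L^CM^{-1/2}+\theta/4\le\theta/2$.

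Thus the mean of $\delta$ is $\gtrapprox\tau/\tau_c\gtrapprox1$. Lemma B.2(4) and the convexity of $H$ give $\bar{\mathcal E}(\tau)\gtrapprox\tau/\tau_c$. ∎

## E Proofs for Section 4

### E.1 Proof of Theorem 5

Fix $z,v$. Let $\mathsf P_y$ be the law of $\hat z$ given the label $y$, with expectation $\mathbb E_y$.

**(i)** Formula (4) gives
$$\pi_1=\pi_0e^{v_i(z_i^+-z_i)},\qquad1-\pi_1=(1-\pi_0)e^{v_i(z_i^--z_i)}.$$
Multiplying over coordinates, $d\mathsf P_1/d\mathsf P_0=e^\xi$. Define $\omega=\mathbb E_0\sigma(m+\xi)/\sigma(m)$, so that the identity holds for $y=0$. For $y=1$, use $\sigma(x)=e^x\sigma(-x)$:
$$\mathbb E_1[1-\sigma(m+\xi)]=\mathbb E_0[e^\xi\sigma(-m-\xi)]=e^{-m}\mathbb E_0\sigma(m+\xi)=\omega\,(1-\sigma(m)).$$

The quantity $\sigma(m+\xi)$ is concave in $e^\xi$, and $\mathbb E_0e^\xi=1$. Hence $\omega\le1$.

For the lower bound, $\sigma(m+\xi)\ge\sigma(m)\min(1,e^\xi)$ and $\mathbb E_0\max(1,e^\xi)\le2$. The Cauchy–Schwarz and Jensen inequalities give
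$$\omega\ge\mathbb E_0\min(1,e^\xi)\ge\tfrac12\big(\mathbb E_0e^{\xi/2}\big)^2\ge\tfrac12e^{\mathbb E_0\xi}.$$
By Hoeffding's lemma, $1=\mathbb E_0e^\xi\le\exp(\mathbb E_0\xi+\mathsf W/8)$. So $\omega\ge\frac12e^{-\mathsf W/8}$. The drift is $\mathbb E[\omega z(\sigma(m)-\sigma(m_*))]$, which vanishes at $v_*$.

**(ii)** Take the point mass at $z=(z_1,1,0,\dots,0)$, with $z_1\notin\mathbb F_p$, and take $v=v_*$ with $v_1\ne0$. Varying $v_2$ moves $m$ over $\mathbb R$ without changing $\mathsf P_0$ or $\mathsf P_1$. The second coordinate of the drift is
$$\sigma(-m)\mathbb E_0\sigma(m+\xi)-\sigma(m)\mathbb E_1\sigma(-m-\xi)=\sigma(m)\sum_x\big(e^x\mathsf P_0(\xi=x)-\mathsf P_1(\xi=x)\big)\sigma(-m-x).$$
The sum runs over the two distinct values of $\xi$, and the two functions $m\mapsto\sigma(-m-x)$ are linearly independent. Consistency therefore forces $\mathsf P_1=e^\xi\mathsf P_0$. The normalization $\mathbb E_0e^\xi=1$ determines $\pi_0$, and then $\pi_1$, as in (4). ∎

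### E.2 Proof of Theorem 6

Let $F$ now denote the drift under ruin rounding, and put
$$\mathcal D(v)=\mathbb E\big[\omega\,(m-m_*)(\sigma(m)-\sigma(m_*))\big].$$
Theorem 5(i) and Lemma B.2(1,4), with $E=\{\mathsf W\le CLs\}$, give
$$\mathcal D(v)\ge c\,e^{-CLs}\,\mathcal E(v).\tag{18}$$
Since $\omega\le1$ and $\sigma'\le\frac14$, we have $|\langle u,F(v)\rangle|\le\frac12\|u\|_G\sqrt{\mathcal D(v)}$ for every $u$. In particular $\|F(v)\|^2\le g_1\mathcal D(v)/4$. Each single-sample gradient has second moment at most $4\operatorname{tr}G$. Expanding the square in (1) now gives, for every $v^\circ$,
$$\mathbb E\big[\|v_{t+1}-v^\circ\|^2\mid v_t\big]\le\|v_t-v^\circ\|^2-\eta_t\mathcal D(v_t)+\eta_t\|v_*-v^\circ\|_G^2+C\eta_t^2/B.\tag{19}$$

**(i)** Take $v^\circ=v_*$. By (19) and the almost-supermartingale theorem (Robbins & Siegmund, 1971), almost surely $\|v_t-v_*\|$ converges and $\sum_t\eta_t\mathcal D(v_t)<\infty$. The iterates are then bounded, so (18) and $\sum\eta_t=\infty$ give $\liminf\mathcal E(v_t)=0$. Hence the limit of $\|v_t-v_*\|$ is zero.

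**(ii)** Take $v^\circ=P_{\le k_\tau}v_*$. By (19),
$$X_t=\|v_t-v^\circ\|^2+\eta\sum_{u<t}\mathcal D(v_u)+(T-t)\,\eta\big(\|v_*-v^\circ\|_G^2+C\eta/B\big)$$
is a nonnegative supermartingale for $t\le T$. By (5) and the hypothesis on $\eta/B$, $X_0\lessapprox k_\tau^\gamma$. The maximal inequality gives $\max_{t\le T}X_t\le LX_0$ with probability at least $1-1/L$.

On this event every iterate has $s\lessapprox s_\tau$, so $Ls\le1$ for large $A$. By (18),
$$\frac1T\sum_{t<T}\mathcal E(v_t)\le\frac{CX_T}\tau\lessapprox\frac{k_\tau^\gamma}\tau.\qquad∎$$
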